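# A short proof of the common limit of marginal likelihood and weighted MSE tuning in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aravkin, Burke, Chiuso and Pillonetto considered linear regression with the prior $N(0,\lambda I_m)$ and known noise variance. Their main theorem states that the marginal likelihood estimate of $\lambda$ and the minimizer of a weighted Mean Squared Error (MSE) both converge almost surely to $\|\bar\theta\|^2/m$, where $\bar\theta$ is the true parameter. We give a short proof, in which one elementary inequality confines the minimizers of each criterion to an explicit interval. We assume white Gaussian noise independent of the regressors, and a normalized Gram matrix whose eigenvalues eventually stay bounded away from zero and infinity. These conditions are implied by the original ones. No convergence of singular vectors, implicit function theorem or limiting criterion is used.

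## 1. INTRODUCTION

Regularized system identification describes the unknown impulse response by a Gaussian prior, whose hyperparameters are usually tuned by maximizing the marginal likelihood [Pillonetto and De Nicolao, 2010]. The data need not come from this prior, so it is natural to ask what such tuning achieves for a fixed true system.

An answer for the prior $N(0,\lambda I_m)$ is Theorem 6 of [Aravkin et al., 2012]. When the noise variance is known and the sample covariance of the regressors has a positive definite limit with distinct eigenvalues, the tuned $\lambda$ has the same limit as the minimizer of a weighted MSE. The argument given there combines perturbation theory for the singular value decomposition (SVD) with the implicit function theorem.

Later work treated grouped variables [Aravkin et al., 2014], scaled kernels [Pillonetto and Chiuso, 2015] and general kernels [Mu et al., 2018, Ju et al., 2022].¹ The last two papers pass to the limit in the criterion and assume that the estimate is an interior point of a compact set.

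In this paper we prove the theorem by bounding the derivatives of the two criteria with the extreme eigenvalues of the Gram matrix. For every regressor matrix of full column rank, this places all minimizers over $[0,\infty)$ in explicit intervals. The only probabilistic step left is the consistency of least squares, which we also prove.

Two ingredients are not new. The derivative formulas appear in diagonal form in [Aravkin et al., 2012], and the one for the likelihood appears in matrix form in [Mu et al., 2018, Corollary 1]. Locating a good ridge parameter from the sign of the derivative of the risk goes back to Hoerl and Kennard [1970]. Our contribution is the two-sided bound of Proposition 2 and the proof that it yields.

Section 2 defines the criteria and differentiates them. Section 3 proves the bound and the theorem. Section 4 compares the argument with earlier ones, and Section 5 gives an example showing why the conditioning of the regressors enters. Conclusions are drawn in Section 6.

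¹ Our description of [Pillonetto and Chiuso, 2015] relies on the account in [Ju et al., 2022]. The comparison of proofs in Section 4 is with [Aravkin et al., 2012] and [Mu et al., 2018].

## 2. EMPIRICAL BAYES ESTIMATOR AND THE TWO TUNING CRITERIA

The data are

$$y=G\bar\theta+v,\qquad y\in\mathbb R^n,\quad \bar\theta\in\mathbb R^m, \tag{1}$$

where $v$ has zero mean and covariance $\sigma^2I_n$, with $\sigma^2>0$ known. For now $G$ is fixed and has full column rank. With the prior $N(0,\lambda I_m)$ and a Gaussian noise model, the Bayes estimator is

$$\hat\theta(\lambda)=\lambda G^\top\Sigma^{-1}y,\qquad \Sigma:=\lambda GG^\top+\sigma^2I_n .$$

The two criteria, both to be minimized over $\lambda\ge0$, are

$$L(\lambda):=\log\det\Sigma+y^\top\Sigma^{-1}y,\qquad 
M(\lambda):=\sigma^{-4}\,\mathbb E_v\big\|G^\top G\,(\hat\theta(\lambda)-\bar\theta)\big\|^2, \tag{2}$$

where $\mathbb E_v$ averages over the noise. Minimizing $L$ is the same as maximizing the marginal likelihood, and $M$ is the weighted MSE.

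We introduce the least squares estimator, its covariance $S$, and a shift of $S$:

$$\hat\theta^{LS}:=(G^\top G)^{-1}G^\top y,\qquad S:=\sigma^2(G^\top G)^{-1},\qquad A:=\lambda I_m+S .$$

**Proposition 1.** For $\lambda\ge0$,

$$L'(\lambda)=\operatorname{tr}A^{-1}-(\hat\theta^{LS})^\top A^{-2}\hat\theta^{LS},\qquad 
\tfrac12M'(\lambda)=\lambda\operatorname{tr}A^{-3}-\bar\theta^\top A^{-3}\bar\theta . \tag{3}$$

**Proof.** From $G^\top\Sigma=(G^\top G)AG^\top$ we get $G^\top\Sigma^{-1}=A^{-1}(G^\top G)^{-1}G^\top$. Substituting this in $L'=\operatorname{tr}(G^\top\Sigma^{-1}G)-\|G^\top\Sigma^{-1}y\|^2$ gives the first formula.

The same identity gives $\hat\theta(\lambda)=\lambda A^{-1}\hat\theta^{LS}$. Since $A$ and $S$ commute, the vector $S^{-1}(\hat\theta(\lambda)-\bar\theta)$ has mean $-A^{-1}\bar\theta$ and covariance $\lambda^2S^{-1}A^{-2}$. Hence

$$M(\lambda)=\lambda^2\operatorname{tr}(S^{-1}A^{-2})+\bar\theta^\top A^{-2}\bar\theta . \tag{4}$$

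Differentiating and using $S^{-1}(A-\lambda I_m)=I_m$ gives the second formula. ∎

To recognize the criterion of [Aravkin et al., 2012], let $d_k^2$ be the eigenvalues of $G^\top G/n$ and let $\bar\eta_k$ be the coordinates of $\bar\theta$ in a corresponding orthonormal eigenbasis. The eigenvalues of $S$ are $w_k=\sigma^2/(nd_k^2)$, so (4) reads

$$\frac{\sigma^2}{n}M(\lambda)=\sum_{k=1}^m d_k^2\,\frac{\lambda^2+\bar\eta_k^2w_k}{(\lambda+w_k)^2}.$$

The right side is the function that defines $\lambda_n^{wopt}$ in that paper.

## 3. LOCATION AND LIMIT OF THE MINIMIZERS

The following bound is deterministic. It holds for every $y$ and every $\bar\theta$.

**Proposition 2.** Let $aI_m\preceq S\preceq bI_m$ with $a>0$, and set $\delta:=b^3/a^2$. Then $L$ and $M$ attain their minima on $[0,\infty)$. All local minimizers $\hat\lambda$ of $L$ and $\lambda^{wopt}$ of $M$ on this set satisfy

$$\Big|\hat\lambda-\frac{\|\hat\theta^{LS}\|^2}{m}\Big|\le\delta,\qquad 
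\Big|\lambda^{wopt}-\frac{\|\bar\theta\|^2}{m}\Big|\le\delta . \tag{5}$$

**Proof.** Write $t=\|\hat\theta^{LS}\|^2/m$ when dealing with $L$, and $t=\|\bar\theta\|^2/m$ when dealing with $M$. The eigenvalues of $A$ lie in $[\lambda+a,\lambda+b]$, so (3) gives

$$\frac1{\lambda+b}-\frac t{(\lambda+a)^2}\;\le\;\frac{L'(\lambda)}{m}\;\le\;\frac1{\lambda+a}-\frac t{(\lambda+b)^2},$$

$$\frac\lambda{(\lambda+b)^3}-\frac t{(\lambda+a)^3}\;\le\;\frac{M'(\lambda)}{2m}\;\le\;\frac\lambda{(\lambda+a)^3}-\frac t{(\lambda+b)^3}.$$

Put $r:=(\lambda+b)/(\lambda+a)$, so that $1\le r\le b/a$. By these bounds, each derivative is positive if $t<\lambda r^{-3}$ and negative if $t>(\lambda+a)r^3$.

Both thresholds are within $\delta$ of $\lambda$. Indeed, $(\lambda+a)(r-1)=b-a$, and therefore

$$(\lambda+a)(r^3-1)=(b-a)(1+r+r^2)\le(b-a)\Big(1+\frac ba+\frac{b^2}{a^2}\Big)=\delta-a . \tag{6}$$

This gives $(\lambda+a)r^3\le\lambda+\delta$ and $\lambda-\lambda r^{-3}\le\lambda(r^3-1)\le\delta$.

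Thus each criterion has a negative derivative for $0\le\lambda<t-\delta$ and a positive derivative for $\lambda>t+\delta$. Being continuous, it attains its minimum, and it has no local minimizer outside $[t-\delta,t+\delta]$. ∎

We now let $n$ grow, with $m$ fixed and the regressors random. A subscript $n$ marks the dependence on the data length.

**Theorem 3.** Let $\bar\theta\in\mathbb R^m$ and $y_n=G_n\bar\theta+v_n$, where $v_n\sim N(0,\sigma^2I_n)$ is independent of $G_n$. Assume that almost surely there are $0<c\le C<\infty$, possibly depending on the realization, such that

$$cI_m\preceq G_n^\top G_n/n\preceq CI_m\qquad\text{for all large }n. \tag{7}$$

Then, almost surely, $L_n$ and $M_n$ attain their minima on $[0,\infty)$ for all large $n$, and any choice of local or global minimizers $\hat\lambda_n$ of $L_n$ and $\lambda_n^{wopt}$ of $M_n$ satisfies

$$\lim_{n\to\infty}\lambda_n^{wopt}=\frac{\|\bar\theta\|^2}{m}=\lim_{n\to\infty}\hat\lambda_n .$$

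**Proof.** For large $n$, Proposition 2 applies with $a=\sigma^2/(Cn)$ and $b=\sigma^2/(cn)$. Then $\delta=\sigma^2C^2/(c^3n)\to0$, so by (5) it remains to show that $\hat\theta_n^{LS}\to\bar\theta$ almost surely.

Let $\xi_n:=S_n^{-1/2}(\hat\theta_n^{LS}-\bar\theta)$ if $G_n$ has full column rank, and $\xi_n:=0$ otherwise. Given $G_n$, this vector is standard Gaussian or zero, so $\mathbb E\|\xi_n\|^4\le m(m+2)$. The series $\sum_n\|\xi_n\|^4/n^2$ therefore has finite mean, and its terms tend to zero almost surely. Hence, for large $n$,

$$\|\hat\theta_n^{LS}-\bar\theta\|^2\le\frac{\sigma^2}{c}\,\frac{\|\xi_n\|^2}{n}\longrightarrow0 . \qquad ∎$$

In [Aravkin et al., 2012] it is assumed that $G_n^\top G_n/n\to\Psi\succ0$ almost surely, which implies (7). Theorem 3 therefore contains their Theorem 6. It does not need their further assumptions that the rows of $G_n$ are independent, that $\Psi$ has distinct eigenvalues and that $\bar\theta\neq0$.

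**Remark 4.** The noise is Gaussian in equation (12) of [Aravkin et al., 2012], but is only called white in their equation (1). Theorem 3 also holds under this weaker reading. Let the rows $g_i^\top$ of $G_n$ and the entries $v(i)$ of $v_n$ be the first $n$ terms of two sequences that are independent of each other. Suppose that the $v(i)$ are uncorrelated, with zero mean and variance $\sigma^2$. Only the consistency of least squares needs a new justification.

We use the Rademacher–Menshov strong law [Loève, 1963]: if the $X_i$ are uncorrelated with zero mean and $\sum_i(\log i/i)^2\,\mathbb EX_i^2<\infty$, then $n^{-1}\sum_{i\le n}X_i\to0$ almost surely. Condition on the regressors. By (7), $\sum_{i\le n}\|g_i\|^2=O(n)$, and summing over dyadic blocks gives $\sum_i(\log i/i)^2\|g_i\|^2<\infty$. The strong law, applied to each component of $g_iv(i)$, yields $G_n^\top v_n/n\to0$. By (7) again, $\hat\theta_n^{LS}-\bar\theta=(G_n^\top G_n)^{-1}G_n^\top v_n\to0$.

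## 4. COMPARISON WITH EARLIER ARGUMENTS

The proof in [Aravkin et al., 2012] normalizes the SVD of $G_n/\sqrt n$ and invokes a perturbation theorem to make the singular vectors converge. It then applies the implicit function theorem to each stationarity equation, which produces a stationary point near $\|\bar\theta\|^2/m$. To identify this point with the global minimizer, one must also exclude minimizers elsewhere on $[0,\infty)$. That step is not carried out there, and Section 5 shows that it is not automatic. Inequality (6) replaces all three steps, because it holds on the whole half-line and involves no eigenvectors.

The approach of [Mu et al., 2018] shows that a recentered $L_n$ converges to a limiting criterion, here $\|\bar\theta\|^2/\lambda+m\log\lambda$. It then appeals to the convergence of minimizers, for a compact hyperparameter set and a nonsingular prior covariance. This covers much more general kernels. To obtain Theorem 3 in that way, however, one must still rule out minimizers drifting to $0$ or to $\infty$, and then repeat the analysis for a recentered and rescaled $M_n$. Proposition 2 handles both criteria and both ends of the half-line at once.

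The first bound in (5) also has a finite sample meaning. Marginal likelihood tuning is within $\delta$ of the value $\lambda=\|\hat\theta^{LS}\|^2/m$, which is the ridge rule of Hoerl et al. [1975] when $\sigma^2$ is known. For orthogonal regressors, exact formulas are given in [Mu et al., 2018, Proposition 6]. A related recent result is that of Timmermans and Alvarez [2026]. They write the stationarity condition for the prediction risk as a fixed point equation and show that the map is a contraction when the noise is small enough.

## 5. AN EXAMPLE WITH ILL-CONDITIONED REGRESSORS

The radius $\delta=b^3/a^2$ depends on the conditioning of $S$ as well as on its size. To see why, take $m=2$, $\bar\theta=[0\ \ 1]^\top$ and $S=\operatorname{diag}\{a,b\}$. By (4),

$$M(\lambda)=\frac{\lambda^2}{a(\lambda+a)^2}+\frac{\lambda^2/b+1}{(\lambda+b)^2}.$$

Thus $M(0)=1/b^2$, while $M(\lambda)\ge1/(4a)$ for all $\lambda\ge a$.

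Choose $a=n^{-3}$ and $b=n^{-1}$, so that (7) fails. For $n>4$ we have $1/b^2<1/(4a)$, and every global minimizer lies in $[0,n^{-3})$. Hence the global minimizers tend to $0$, although $\|\bar\theta\|^2/m=1/2$.

Since $S\to0$ with fixed eigenvectors, the implicit function theorem still produces a stationary point converging to $1/2$. A proof of Theorem 3 must therefore use more than $S_n\to0$. In our argument the additional information enters through the bound $r\le b/a$ in (6).

## 6. CONCLUSIONS

For the prior $N(0,\lambda I_m)$, known noise variance and regressors of full column rank, the minimizers of the negative log marginal likelihood and of the weighted MSE lie within $b^3/a^2$ of $\|\hat\theta^{LS}\|^2/m$ and $\|\bar\theta\|^2/m$, respectively. Under the assumptions of Theorem 3, their common limit then follows from the consistency of least squares. The argument relies on having a single scale hyperparameter, and we have not addressed kernels with additional shape parameters.
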